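# DENSITY OF THE CONTINGENT DERIVATIVE FOR K-PSEUDOCONVEX MAPS: SHARP CONDITIONS AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let F be a K-pseudoconvex multifunction with contingent epiderivative, from a normed space X into a Banach space Y ordered by a closed convex pointed cone K. We ask whether the epigraph of the contingent derivative must be dense in that of the epiderivative. Suppose that X is complete and has dimension at least two. If Y is weakly compactly generated, density holds for all such F exactly when K is normal. If K is monotone σ-complete, it holds exactly when K is regular. For $Y=\ell_\infty$ and infinite-dimensional X it fails even for a single-valued K-convex map. For $Y=\ell_2$ with its usual order and an arbitrary normed space X, it holds exactly when X is hereditarily Baire.

**Key words:** contingent epiderivative, pseudoconvexity, normal cone, regular cone, multiplier rule.

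**MSC:** 49J53, 46B40, 49K27

## 1. INTRODUCTION AND NOTATION

Optimality conditions for set-valued problems have been written with the contingent derivative, as in Corley (1988), and with the contingent epiderivative, as in Jahn-Rauh (1997). One passes from the first kind to the second through the formula

$$(1)\qquad \operatorname{cl}\big(\operatorname{epi}(D_CF(x_0,y_0))\big)=\operatorname{epi}(DF(x_0,y_0)).$$

Our standing assumptions are that $X\neq\{0\}$ is a real normed space, Y is a real Banach space ordered by a closed convex pointed cone K, and $F:X\to2^Y$ is a set-valued map.

The inclusion $\subset$ in (1) is due to Jahn-Rauh (1997). Equality holds when K has a compact base, by an argument going back to Tanino (1988). For the relation between the two derivatives under compactness assumptions on the cone or on the map, see Bednarczuk-Song (1998), Rodríguez-Marín and Sama (2007) and Sama (2010). Order properties of K have been used for related existence questions by Borwein (1982), Chai-Liu-Li (2013) and Leśniewski (2017).

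Rodríguez-Marín and Alonso state (1) without compactness, for pseudoconvex and for K-pseudoconvex maps, in Proposition 2.6 b) of their paper. Their argument covers the first class, where the hypothesis concerns the graph. It does not cover the second, which contains the K-convex maps and is the class used in their multiplier rule. Our purpose is to find how far (1) extends to this second class.

In Section 2 we prove (1) for K-pseudoconvex maps on hereditarily Baire spaces, provided that K is regular, or that K is normal and Y is weakly compactly generated. No compactness or Lipschitz condition is placed on F, and K need not have a base. Section 3 contains the counterexamples, which lead to the equivalences in Theorem 3.6 and Corollary 3.9. For instance, if X is a Banach space of dimension at least two, (1) holds for K-pseudoconvex maps into $C[0,1]$ or $L_p[0,1]$, $1\le p<\infty$, and can fail in $\ell_\infty$, $L_\infty[0,1]$ and $C^1[0,1]$, all with the pointwise order. Section 4 gives the consequence for multiplier rules.

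The contingent cone $T(S;z_0)$ is the set of limits of sequences $(z_n-z_0)/t_n$ with $z_n\in S$, $t_n>0$, $t_n\to0$. It is a closed cone. We put $\operatorname{epi}(F)=\operatorname{graph}(F)+(\{0\}\times K)$. After a translation the reference point $(x_0,y_0)\in\operatorname{graph}(F)$ will be $(0,0)$, and we omit it from the notation.

The contingent derivative $D_CF$ is the multifunction with graph $T(\operatorname{graph}(F))$. The contingent epiderivative, when it exists, is the single-valued map $DF$ with

$$\operatorname{epi}(DF)=T(\operatorname{epi}(F)).$$

Following Rodríguez-Marín and Alonso, its domain is the projection of this cone on X, and need not be all of X. The cone $T(\operatorname{epi}(F))$ is always stable under addition of $\{0\}\times K$.

**Definition 1.1.** F is *K-pseudoconvex* at $(0,0)$ if $\operatorname{epi}(F)\subset T(\operatorname{epi}(F))$. It is *K-convex* if $\operatorname{epi}(F)$ is convex.

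A K-convex map is K-pseudoconvex. We say that (1) *holds for a class of maps* if it holds for every member of the class that has a contingent epiderivative.

**Definition 1.2.** a) K is *normal* if there is $N$ such that $0\le a\le b$ implies $\|a\|\le N\|b\|$.

b) K is *regular* if every decreasing sequence with a lower bound converges in norm.

c) K is *monotone σ-complete* if every increasing sequence with an upper bound has a supremum.

d) Y is *weakly compactly generated* (WCG) if it contains a weakly compact absolutely convex set with dense span.

e) X is *hereditarily Baire* if each of its nonempty closed subsets is a Baire space.

Regular cones are normal (this also follows from the first lines of the proof of Proposition 3.1). Separable spaces and reflexive spaces are WCG. Banach spaces are hereditarily Baire. By a theorem of Hurewicz, a metric space is hereditarily Baire if and only if it has no nonempty countable closed subset without isolated points; see van Douwen (1987).

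## 2. K-PSEUDOCONVEXITY AND THE DENSITY FORMULA

Let $A\subset X$ and let $\varphi:A\to Y$ have closed epigraph in $X\times Y$. Put

$$p(v)=\inf\{\|b\|:v\le b\},\qquad d(h,h')=\max\{\|h'-h\|,\ p(\varphi(h')-\varphi(h))\}.$$

The function d need not be symmetric, but it satisfies the triangle inequality because p is subadditive. Hence a ball $U(h,r)=\{h'\in A:d(h,h')<r\}$ contains a ball centred at each of its points.

**Definition 2.1.** A point $h\in A$ is *firm* if $d(h,h_n)\to0$ implies $\varphi(h_n)\to\varphi(h)$.

**Proposition 2.2.** Let K be normal, and let F be K-pseudoconvex with contingent epiderivative $\varphi$. If h is firm, then $\varphi(h)\in D_CF(h)$.

**Proof.** There are $t_n\to0^+$, $h_n\to h$, $y_n\in F(t_nh_n)/t_n$ and $k_n\in K$ with $y_n+k_n\to\varphi(h)$. By K-pseudoconvexity $(h_n,y_n)\in\operatorname{epi}(\varphi)$, so

$$\varphi(h_n)\le y_n\le y_n+k_n.$$

It follows that $d(h,h_n)\to0$, and then $\varphi(h_n)\to\varphi(h)$. Normality gives $y_n\to\varphi(h)$. □

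The main step is to produce firm points. The alternating choices below are modelled on the game proofs of joint continuity theorems (Saint Raymond (1983)). The passage from complete to hereditarily Baire spaces follows an idea of Debs (1988).

**Proposition 2.3.** Let X be hereditarily Baire. Suppose that K is regular, or that K is normal and Y is WCG. If $\varphi$ has closed epigraph, every ball $U(a,r)$ contains a firm point.

**Proof.** In the regular case put $E_m=Y$ for all m. In the other case take W as in Definition 1.2 d), and let $B_Y$ be the closed unit ball. Let $(E_m)$ be a sequence in which each of the sets $lW+q^{-1}B_Y$, $l,q\in\mathbb N$, occurs infinitely often. For each fixed q these sets cover Y.

Suppose that $U(a,r)$ has no firm point.

a) To each finite sequence s of positive integers we attach a radius $r_s$, a ball $V_s$ and a point $h_s\in V_s$. We start with $r_\emptyset=r$, $V_\emptyset=U(a,r)$, $h_\emptyset=a$. For the successor $t=(s,j)$ of s, choose

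$$0<r_t\le2^{-j}r_s\quad\text{with}\quad U(h_s,3r_t)\subset V_s,$$

and put $V_t=U(h_s,r_t)$. The point $h_t\in V_t$ is chosen by two rules.

(i) If t has even length, let $\omega_t=\sup_{h\in V_t}\min\{1,\|\varphi(h)-\varphi(h_s)\|\}$. This is positive, since $h_s$ is not firm. Take $h_t$ with $\|\varphi(h_t)-\varphi(h_s)\|\ge\omega_t/2$. In particular $h_t\ne h_s$.

(ii) If t has length $2m-1$, take $h_t$ with $\varphi(h_t)\in E_m$ if $V_t$ contains such a point. Otherwise take $h_t=h_s$.

b) We claim that the points along an infinite branch never converge in X. Write $h_n,V_n,r_n,\omega_n$ for the objects at level n of a branch, and suppose that $h_n\to h$.

Choose $b_n$ with $\|b_n\|<r_n$ and $\varphi(h_n)\le\varphi(h_{n-1})+b_n$. Then

$$z_n=\varphi(h_n)+\sum_{m>n}b_m$$

is a decreasing sequence, and $\|z_n-\varphi(h_n)\|\le2r_{n+1}$. For $m>n$ we have $\varphi(h_m)\le\varphi(h_n)+b_{n+1}+\dots+b_m$. Since the epigraph is closed, $h\in A$ and $\varphi(h)\le z_n$. Thus $d(h_n,h)\le2r_{n+1}$, and

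$$(2)\qquad h\in V_n\quad\text{for every }n.$$

Next we show that $(z_n)$ converges. If K is regular, this follows from the lower bound $\varphi(h)$. In the other case fix $\delta=1/q$, and take l with $\varphi(h)\in lW+\delta B_Y$. By (2) and rule (ii), this set contains $\varphi(h_n)$ for infinitely many n. Hence $z_n\in lW+2\delta B_Y$ for infinitely many n.

By the theorems of Eberlein-Šmulian and Mazur, there is $w\in lW$ such that each set $\operatorname{conv}\{z_m:m\ge n\}$ has a point within $3\delta$ of w. Fix one such convex combination $v'$, involving only indices at most $n_0$. For $n\ge n_0$ take another one, $v''$, involving only indices at least n. Then $v''\le z_n\le v'$, so

$$\|v'-z_n\|\le N\|v'-v''\|\le6N\delta .$$

As q was arbitrary, $(z_n)$ is a Cauchy sequence.

In both cases, therefore, $(\varphi(h_n))$ converges. Rule (i) gives $\omega_{2n}\to0$, so the diameter of $\varphi(V_{2n})$ tends to zero. By (2), each $V_{2n}$ contains a ball centred at h. Hence h is a firm point of $U(a,r)$, contrary to our supposition. This proves the claim.

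c) Let Q be the countable set of all the points $h_s$. We have $h_{(s,j)}\to h_s$ as $j\to\infty$. If s has odd length, rule (i) shows that $h_s$ is not isolated in Q. If s has even length, $h_s$ is a limit of non-isolated points. So Q has no isolated points.

Finally, Q is closed. Otherwise $h_{s_i}\to x\notin Q$ for some pairwise distinct $s_i$. Call t *frequent* if it is an initial segment of infinitely many $s_i$. The empty sequence is frequent. If some frequent t has no frequent successor, infinitely many $s_i$ extend successors $(t,j_i)$ with $j_i\to\infty$. For these, $\|h_{s_i}-h_t\|<r_{(t,j_i)}\to0$, so $x=h_t\in Q$, which is false. Hence there is an infinite branch of frequent nodes. Along it $\|x-h_n\|\le r_{n+1}\to0$, which contradicts b).

A hereditarily Baire space contains no such set Q, and the proposition follows. □

**Theorem 2.4.** Let X be hereditarily Baire. Suppose that K is regular, or that K is normal and Y is WCG. Then (1) holds for K-pseudoconvex maps.

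**Proof.** The epigraph of $\varphi=DF$ is closed. Let $(a,y)\in\operatorname{epi}(\varphi)$ and $r>0$. By Proposition 2.3 there are a firm point h and a vector b with

$$\|h-a\|<r,\qquad\|b\|<r,\qquad\varphi(h)\le\varphi(a)+b\le y+b.$$

By Proposition 2.2, $(h,y+b)\in\operatorname{epi}(D_CF)$. This gives the inclusion $\supset$ in (1), and the other inclusion always holds. □

For convex maps of finitely many variables, the classical continuity argument for convex operators replaces Proposition 2.3.

**Proposition 2.5.** If $\dim X<\infty$ and K is normal, then (1) holds for K-convex maps.

**Proof.** The map $\varphi=DF$ has convex epigraph. Let h be in the relative interior of its domain A. Choose a basis $(v_i)$ of the span of A with $h\pm v_i\in A$. For $w=\sum w_iv_i$ with $\sum|w_i|\le1$, put

$$u(w)=\sum|w_i|\big(\varphi(h+\operatorname{sgn}(w_i)v_i)-\varphi(h)\big).$$

Convexity gives $-u(-w)\le\varphi(h+w)-\varphi(h)\le u(w)$. By normality $\varphi$ is continuous at h, so h is firm.

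If $(a,y)\in\operatorname{epi}(\varphi)$ and $0<\lambda<1$, the point $(1-\lambda)(a,y)+\lambda(h,\varphi(h))$ belongs to $\operatorname{epi}(\varphi)$ and lies over the relative interior of A. By Proposition 2.2 it belongs to $\operatorname{epi}(D_CF)$. Now let $\lambda\to0$. □

## 3. NECESSARY CONDITIONS FOR THE DENSITY FORMULA

We begin with the conditions on the cone. In the examples, F is empty wherever it is not defined.

**Proposition 3.1.** If K is not normal, there is a K-convex map with contingent epiderivative for which (1) fails.

**Proof.** Take $0\le a_n\le b_n$ with $\|b_n\|=2^{-n}$ and $\|a_n\|\ge n$. The sequence $u_n=a_n+\sum_{j>n}b_j$ is decreasing and satisfies

$$0\le u_n\le\sum_{j\ge n}b_j,\qquad\|u_n\|\to\infty.$$

Thus $P=\bigcup_n(u_n+K)$ is convex and its closure is K. Fix $e\ne0$ in X and define

$$F(0)=\{0\},\qquad F(te)=\{tu_n:n\ge1/t\}\quad(t>0).$$

Since $F(te)+K=tP$, the epigraph of F is a convex cone with closure $\mathbb R_+e\times K$. So $DF=0$ on $\mathbb R_+e$. An element of $D_CF(se)$ with $s>0$ would be a limit of vectors $s_iu_{n_i}$ with $s_i\to s$ and $n_i\to\infty$, which is impossible. The domain of $D_CF$ is therefore $\{0\}$. □

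For non-regular cones we work in $\ell_\infty$ and transfer the result to Y. We use the following theorem of Rosenthal (1970, Proposition 1.2 and the remark after it). If $S:\ell_\infty\to Y$ is a bounded operator and the images of the unit vectors are bounded away from zero, then S is an isomorphism on $\ell_\infty(L)$ for some infinite $L\subset\mathbb N$.

**Lemma 3.2.** Let K be normal, monotone σ-complete and not regular, and let I be a countably infinite set. There is a positive linear isomorphism S of $\ell_\infty(I)$ onto a subspace of Y with the following property:

(3) if $(a^i)$ is bounded, $a\in\ell_\infty(I)$, $\liminf_ia^i(n)\ge a(n)$ for every n, and $Sa^i\le y_i\to y$, then $Sa\le y$.

**Proof.** Take a decreasing sequence which has a lower bound and is not Cauchy. Its differences over suitable disjoint intervals of indices are vectors $k_n\in K$ with $\inf\|k_n\|>0$, whose partial sums have an upper bound. For $a\ge0$ in $\ell_\infty$ put

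$$Sa=\sup_m\sum_{n\le m}a(n)k_n.$$

Suprema of increasing sequences are additive and positively homogeneous, so S extends to a positive linear map on $\ell_\infty$. It is bounded by normality, because $-\|a\|S\mathbf 1\le Sa\le\|a\|S\mathbf 1$.

To prove (3), let $c=1+\|a\|+\sup_i\|a^i\|$. Given m and $\eta>0$, for large i we have $a^i\ge a-\eta\mathbf 1-c\mathbf 1_{\{n>m\}}$. Apply S, let $i\to\infty$, and then let $\eta\to0$. Since $S\mathbf 1_{\{n>m\}}=S\mathbf 1-\sum_{n\le m}k_n$, we obtain

$$\sum_{n\le m}k_n\le S\mathbf 1+c^{-1}(y-Sa).$$

Taking the supremum over m gives $Sa\le y$. Finally, restrict S to the space $\ell_\infty(L)$ given by Rosenthal's theorem, and identify L with I. □

The next construction is the principal example of the paper. A small change of direction pushes all the difference quotients below their coordinatewise limit. However, in the directions that matter, a fixed gap remains between two components of the map whatever change is made.

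**Proposition 3.3.** Let K be as in Lemma 3.2, and let X be an infinite-dimensional Banach space. There are a closed convex cone $M\subset X$ and a single-valued K-convex map $F:M\to Y$, with $\|F(x)\|\le\text{const}\cdot\|x\|$, such that:

a) DF exists and has domain M;

b) the domain of $D_CF$ lies in a proper closed subset of M, and the only value of $D_CF$ is 0.

In particular, (1) fails.

**Proof.** Let $(e_k)_{k\ge0}$ be a normalized basic sequence in X, and write the elements of its closed span as $x=\sum\xi_ke_k$. Put

$$M=\{x:\ \xi_k\ge2^{-k}\xi_0\ge0\ \text{ for all }k\ge1\}.$$

This closed convex cone contains the point $\sum2^{-k}e_k$, for which $\xi_0=1$. For $x\in M$ and $(k,n)\in J=\mathbb N\times\mathbb Z$ define

$$g(x)(k,n)=-\min\{\xi_0,\ 2^{n+2}\xi_k\},$$

$$f(x)(k,n)=-\min\{\xi_0,\ 2^{n+2}\xi_k,\ 2^n\xi_k+2^{-k}\}.$$

All these coordinates are continuous convex functions of x. Moreover g is positively homogeneous, and $-\xi_0\mathbf 1\le g(x)\le f(x)\le0$. Apply Lemma 3.2 with I the union of two disjoint copies of J, and set

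$$F(x)=S(f(x),g(x)),\qquad\varphi(x)=S(g(x),g(x)).$$

Then F is K-convex and satisfies the stated bound. For $t>0$ write $f_t(x)=f(tx)/t$, that is,

$$(4)\qquad f_t(x)(k,n)=-\min\{\xi_0,\ 2^{n+2}\xi_k,\ 2^n\xi_k+2^{-k}/t\}.$$

a) By (3), $\operatorname{epi}(\varphi)$ is a closed cone. It contains $\operatorname{epi}(F)$, and hence $T(\operatorname{epi}(F))$. Conversely, given $x\in M$, put

$$x^m=x+3\sum_{k>m}\xi_ke_k,\qquad t_m=\frac{2^{-m}}{1+\xi_0}.$$

Then $x^m\in M$, $x^m\to x$ and $g(x^m)\le g(x)$. Consider the third term of the minimum (4) for $f_{t_m}(x^m)$. It is at least $2^{n+2}\xi_k$ when $k>m$, and at least $\xi_0$ when $k\le m$. Therefore $f_{t_m}(x^m)\le g(x)$.

It follows that $t_m(x^m,\varphi(x))\in\operatorname{epi}(F)$, so $(x,\varphi(x))\in T(\operatorname{epi}(F))$. Thus $DF=\varphi$.

b) We first show that

$$(5)\qquad\|f_t(x)-g(x)\|_\infty\ge\xi_0/2\qquad(x\in M,\ t>0).$$

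We may suppose that $\xi_0>0$, and then every $\xi_k$ is positive. For each $k\ge1$ choose $n\in\mathbb Z$ with $\xi_0/4\le2^n\xi_k<\xi_0/2$. At this coordinate $g(x)$ equals $-\xi_0$, while $f_t(x)$ is at least $-\xi_0/2-2^{-k}/t$. Letting $k\to\infty$ gives (5).

Let $y\in D_CF(x)$. There are $x^i\to x$ in M and $t_i\to0^+$ with $S(f_{t_i}(x^i),g(x^i))\to y$. Since S is an isomorphism, both $f_{t_i}(x^i)$ and $g(x^i)$ converge in norm. By (4), both converge coordinatewise to $g(x)$. Their difference therefore tends to zero in norm. By (5), x has $\xi_0=0$, and so $y=S(g(x),g(x))=0$. □

By Proposition 2.5, this convex example needs infinitely many variables. For K-pseudoconvex maps two variables suffice, as we now show.

**Lemma 3.4.** Let $x^*\in X^*$, and let C be a nonempty bounded subset of $\{x^*=1\}$. Let $\varphi:C\to Y$ be bounded, with closed epigraph in $X\times Y$. Suppose that $(h_n)\subset C$ satisfies $\liminf_nd(h,h_n)=0$ for every $h\in C$. Define

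$$F(0)=\{0\},\qquad F(h_n/n)=\{\varphi(h_n)/n\}.$$

Then F is K-pseudoconvex, and DF exists with domain $\mathbb R_+C$. Every nonzero element of $\operatorname{graph}(D_CF)$ is a positive multiple of a cluster point of the sequence $(h_n,\varphi(h_n))$.

**Proof.** Consider the cone

$$E=\{(sh,y):s\ge0,\ h\in C,\ y\ge s\varphi(h)\}.$$

Along a convergent sequence in E the parameters s converge, as we see by applying $x^*$. If their limit is positive, the limit point is in E because $\operatorname{epi}(\varphi)$ is closed. If it is zero, the limit point is in $\{0\}\times K$ by boundedness. So E is closed. It contains $\operatorname{epi}(F)$, and hence $T(\operatorname{epi}(F))$.

Given $h\in C$, there are $n_i\to\infty$ and $b_i\to0$ with $h_{n_i}\to h$ and $\varphi(h_{n_i})\le\varphi(h)+b_i$. Then $n_i^{-1}(h_{n_i},\varphi(h)+b_i)\in\operatorname{epi}(F)$, so $(h,\varphi(h))\in T(\operatorname{epi}(F))$. Thus $T(\operatorname{epi}(F))=E$, which proves the first assertions.

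A nonzero element of $\operatorname{graph}(D_CF)$ is a limit of vectors $s_i(h_{n_i},\varphi(h_{n_i}))$, with $s_i=1/(n_it_i)$ and $t_i\to0^+$. The numbers $s_i$ converge, and by boundedness their limit is positive. Hence $n_i\to\infty$, and the last assertion follows. □

The step function in the next proof is of the kind used to study discontinuities of monotone functions with values in Banach lattices; see Lavrič (1992).

**Proposition 3.5.** Let K be as in Lemma 3.2, and let $\dim X\ge2$. There is a K-pseudoconvex map with contingent epiderivative for which (1) fails.

**Proof.** Take $x^*\in X^*$ and $e,v\in X$ with $x^*(e)=1$, $x^*(v)=0$, $v\ne0$. Apply Lemma 3.2 with $I=\mathbb Q\cap(0,1)$. On $C=\{e+\tau v:0\le\tau\le1\}$ define

$$\varphi(e+\tau v)=-S\mathbf 1_{I\cap(0,\tau]}.$$

Each coordinate of $-\mathbf 1_{I\cap(0,\tau]}$ is lower semicontinuous in $\tau$, so $\operatorname{epi}(\varphi)$ is closed by (3).

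Let $h_n=e+\tau_nv$, where $(\tau_n)$ lists each element of I once and the number 1 infinitely often. Since $\varphi$ decreases with $\tau$, the condition on $(h_n)$ in Lemma 3.4 holds: approximate $\tau<1$ from the right, and use the repeated terms for $\tau=1$.

The values of $\varphi$ at distinct points are uniformly separated. So the only cluster point of $(h_n,\varphi(h_n))$ corresponds to $\tau=1$. The domain of $D_CF$ is thus contained in $\mathbb R_+(e+v)$, while that of DF contains e. □

**Theorem 3.6.** Let X be a Banach space with $\dim X\ge2$.

a) If Y is WCG, then (1) holds for K-pseudoconvex maps if and only if K is normal.

b) If K is monotone σ-complete, then (1) holds for K-pseudoconvex maps if and only if K is regular.

c) If $\dim X=\infty$, both a) and b) remain true with "K-convex" in place of "K-pseudoconvex". If $\dim X<\infty$, then for arbitrary Y, (1) holds for K-convex maps if and only if K is normal.

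**Proof.** Sufficiency follows from Theorem 2.4 and Proposition 2.5. Normality is necessary in every case by Proposition 3.1. For a normal monotone σ-complete cone, regularity is necessary by Proposition 3.5 in b), and by Proposition 3.3 in the first part of c). □

We have no characterization for K-pseudoconvex maps when Y is not WCG and K is not monotone σ-complete.

It remains to examine the two other hypotheses of Theorem 2.4, namely K-pseudoconvexity and the condition on X. Removing either leads to the same, much more restrictive, condition on K.

**Definition 3.7.** A sequence $(c_n)\subset K$ is *negligible* if the conditions $n_i\to\infty$, $y_i\ge-c_{n_i}$ and $y_i\to y$ imply $y\ge0$.

A negligible sequence of unit vectors has no convergent subsequence, since a limit c would satisfy $\pm c\in K$. Thus a cone with a compact base contains no such sequence.

The positive cone of an infinite-dimensional Banach lattice always contains one. Indeed, take pairwise disjoint positive unit vectors $c_n$. If $y_i\ge-c_{n_i}$, then $y_i^-\wedge y_l^-=0$ whenever $n_i\ne n_l$, and in the limit $y^-=0$.

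**Theorem 3.8.** a) If K contains no negligible sequence of unit vectors, then $\operatorname{epi}(D_CF)=\operatorname{epi}(DF)$ whenever DF exists.

b) If K contains such a sequence, then (1) fails for some map with contingent epiderivative.

c) If K contains such a sequence and X is not hereditarily Baire, that map can be taken K-pseudoconvex.

**Proof.** a) Let h be in the domain of $\varphi=DF$. Take $t_n\to0^+$, $h_n\to h$, $y_n\in F(t_nh_n)/t_n$ and $k_n\in K$ with $y_n+k_n\to\varphi(h)$.

If $n_i\to\infty$, $w_i\ge-k_{n_i}$ and $w_i\to w$, then $y_{n_i}+(k_{n_i}+w_i)\to\varphi(h)+w$. Hence $(h,\varphi(h)+w)\in\operatorname{epi}(\varphi)$, and $w\ge0$. So $(k_n)$ is negligible.

If $\|k_n\|\ge\delta>0$ along a subsequence, the corresponding unit vectors $k_n/\|k_n\|\le k_n/\delta$ would also form a negligible sequence. Therefore $k_n\to0$ and $\varphi(h)\in D_CF(h)$.

b) Let $(c_n)$ be the sequence, fix $e\ne0$, and put $F(0)=\{0\}$, $F(e/n)=\{-c_n/n\}$. An element $(se,y)$ of $T(\operatorname{epi}(F))$ is a limit of points $(s_ie,y_i)$ with $s_i\ge0$ and $y_i\ge-s_ic_{n_i}$. If $s=0$, then $y\ge0$ by boundedness. If $s>0$, then $n_i\to\infty$ and $y\ge0$ by negligibility.

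Since $(e/n,0)\in\operatorname{epi}(F)$, we conclude that $DF=0$ on $\mathbb R_+e$. But $(c_n)$ has no convergent subsequence, so the domain of $D_CF$ is $\{0\}$.

c) There is a nonempty countable closed set $Q_0\subset X$ without isolated points. Passing to the closure of its intersection with an open ball that meets it, we may suppose it bounded. Take $x^*\in X^*$ and e with $x^*(e)=1$, and put

$$\pi(x)=x+(1-x^*(x))e,\qquad Q=\pi(Q_0)\subset\{x^*=1\}.$$

The set Q is countable and bounded. It is closed because $x^*$ is bounded on $Q_0$. If q were isolated in Q, then $Q_0\cap\pi^{-1}(q)$ would be countable, compact and open in $Q_0$, and would contain an isolated point of $Q_0$. So Q has no isolated points.

Enumerate $Q=\{q_1,q_2,\dots\}$ without repetitions. Choose $\theta>0$ such that $\theta/\|q_i-q_j\|$ is not an integer for any $i\ne j$. On Q define

$$\psi_j(q_j)=0,\qquad\psi_j(q)=c_{\lceil\theta/\|q-q_j\|\rceil}\ \ (q\ne q_j),\qquad\varphi=-\sum_j2^{-j}\psi_j.$$

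Each $\psi_j$ is locally constant on $Q\setminus\{q_j\}$, and the series converges uniformly. Hence, as $q\to q_j$ with $q\ne q_j$,

$$(6)\qquad\varphi(q)=\varphi(q_j)-2^{-j}c_{n(q)}+o(1),\qquad n(q)\to\infty.$$

Since Q is closed, (6) and negligibility show that $\operatorname{epi}(\varphi)$ is closed. Also (6) gives $d(q_j,q)\to0$, so Lemma 3.4 applies with $h_n=q_n$. Finally, (6) shows that $(q_n,\varphi(q_n))$ has no cluster point, because $(c_n)$ has none. The resulting K-pseudoconvex map has $\operatorname{graph}(D_CF)=\{(0,0)\}$, while DF has domain $\mathbb R_+Q$. □

**Corollary 3.9.** Let K be the positive cone of an infinite-dimensional WCG Banach lattice, for instance $\ell_2$. Then (1) holds for K-pseudoconvex maps on a normed space X if and only if X is hereditarily Baire. It fails for the class of all maps on every $X\ne\{0\}$.

**Proof.** The cone is normal and contains a negligible sequence of unit vectors. Apply Theorems 2.4 and 3.8. □

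## 4. A SUFFICIENT CONDITION FOR WEAK MINIMIZER

Let Y and Z be Banach spaces ordered by closed convex pointed cones $K_Y$ and $K_Z$, with $\operatorname{int}(K_Y)\ne\emptyset$. Given $M\subset X$, $F:M\to2^Y$ and $G:M\to2^Z$, consider the problem

$$(7)\qquad\min F(x)\quad\text{subject to}\quad G(x)\cap(-K_Z)\ne\emptyset,\ \ x\in M.$$

Let $x_0\in M$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-K_Z)$. The pair $(x_0,y_0)$ is a *weak minimizer* if $F(x)$ does not meet $y_0-\operatorname{int}(K_Y)$ for any feasible x. Put $H=F\times G$ and $K=K_Y\times K_Z$. The derivatives of H are taken at $(x_0,(y_0,z_0))$.

Under the hypotheses of Theorem 2.4, the multiplier inequality of Rodríguez-Marín and Alonso can be tested on the contingent derivative alone.

**Theorem 4.1.** Suppose that X, $Y\times Z$ and K satisfy the hypotheses of Theorem 2.4. Let H be K-pseudoconvex at $(x_0,(y_0,z_0))$, with contingent epiderivative. Let $u\in Y^*$ and $v\in Z^*$ be positive functionals with $v(z_0)=0$. The following are equivalent:

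a) $u(y)+v(z)\ge0$ for all $(y,z)\in D_CH(h)$, $h\in X$;

b) $u(y)+v(z)\ge0$ for all $(y,z)=DH(x-x_0)$, $x\in\operatorname{Dom}(H)$.

If they hold and $u\ne0$, then $(x_0,y_0)$ is a weak minimizer of (7).

**Proof.** If a) holds, the inequality extends to $\operatorname{epi}(D_CH)$ by positivity, and then to $\operatorname{epi}(DH)$ by (1). This gives b). From b) and K-pseudoconvexity we obtain

$$(8)\qquad u(y-y_0)+v(z-z_0)\ge0\quad\text{for all }x\in M,\ (y,z)\in H(x).$$

Passing to limits of difference quotients in (8) gives a). If x is feasible, take $z\in G(x)\cap(-K_Z)$ in (8). Then $u(y-y_0)\ge0$ for every $y\in F(x)$, whereas a nonzero positive u is negative on $-\operatorname{int}(K_Y)$. □

**Example 4.2.** The conclusion can fail for a convex problem ordered by a normal lattice cone. In Proposition 3.3 take $X=\ell_2$ with its usual basis, $Y=\ell_\infty(I)$ with its usual order, and S the identity. Consider (7) with $Z=\mathbb R$, $G(x)=\{0\}$ and the objective

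$$F_1(x)=F(x)-\xi_0\mathbf 1,\qquad x\in M.$$

The isomorphism $(x,y)\mapsto(x,y-\xi_0\mathbf 1)$ carries the graph and epigraph of F onto those of $F_1$. Hence $F_1$ is $K_Y$-convex and has a contingent epiderivative at the origin. Since $\xi_0=0$ on the domain of $D_CF$, the only value of $D_CF_1$ is 0. So every pair of positive functionals satisfies condition a) of Theorem 4.1.

Nevertheless $F_1(x)\le-\xi_0\mathbf 1$, so $F_1(x)\in-\operatorname{int}(K_Y)$ whenever $\xi_0>0$. The origin is not a weak minimizer, even locally.

## REFERENCES

BEDNARCZUK, E.M. and W. SONG (1998): "Contingent epiderivative and its applications to set-valued optimization", **Control and Cybernetics**, 27(3).

BORWEIN, J.M. (1982): "Continuity and differentiability properties of convex operators", **Proceedings of the London Mathematical Society**, 44, 420-444.

CHAI, Y., S. LIU and Y. LI (2013): "The existence of contingent epiderivative for a set-valued mapping and vector variational-like inequalities", **Journal of Inequalities and Applications**, 2013:352.

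CORLEY, H.W. (1988): "Optimality conditions for maximizations of set-valued functions", **Journal of Optimization Theory and Applications**, 58, 1-10.

DEBS, G. (1988): "Espaces héréditairement de Baire", **Fundamenta Mathematicae**, 129, 199-206.

JAHN, J. and R. RAUH (1997): "Contingent epiderivatives and set-valued optimization", **Mathematical Methods of Operations Research**, 46, 193-211.

LAVRIČ, B. (1992): "A characterization of Banach lattices with order continuous norm", **Radovi Matematički**, 8, 37-41.

LEŚNIEWSKI, K. (2017): "On directional derivatives for cone-convex functions", arXiv:1710.01510.

RODRÍGUEZ-MARÍN, L. and M. ALONSO: "Pseudoconvexity in set-valued optimization".

RODRÍGUEZ-MARÍN, L. and M. SAMA (2007): "About contingent epiderivatives", **Journal of Mathematical Analysis and Applications**, 327, 745-762.

ROSENTHAL, H.P. (1970): "On relatively disjoint families of measures, with some applications to Banach space theory", **Studia Mathematica**, 37, 13-36.

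SAINT RAYMOND, J. (1983): "Jeux topologiques et espaces de Namioka", **Proceedings of the American Mathematical Society**, 87, 499-504.

SAMA, M. (2010): "The role of directional compactness in the existence and computation of contingent epiderivatives", **Journal of Mathematical Analysis and Applications**, 372, 262-272.

TANINO, T. (1988): "Sensitivity analysis in multiobjective optimization", **Journal of Optimization Theory and Applications**, 56, 479-499.

VAN DOUWEN, E.K. (1987): "Closed copies of the rationals", **Commentationes Mathematicae Universitatis Carolinae**, 28, 137-139.
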